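# ReplayZO: Accelerated Zeroth-Order Optimization of Quadratics Without Optimizer State

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimizers such as MeZO train a model in the memory needed to run it, by regenerating search directions from seeds and updating the weights in place. They are slow on ill-conditioned losses: on a quadratic of dimension $d$ and condition number $\kappa$, MeZO can need order $d\kappa$ steps. Momentum improves this to $d\sqrt\kappa$, but needs a second model-sized vector. AdaMeZO proposes replaying seeds instead of storing moments, and leaves open whether replay can deliver the faster rate.

We prove that it can, even if no past measurement is kept. Our optimizer, ReplayZO, takes single-direction MeZO-type steps whose seeds and signed learning rates are fixed in advance. Let $d\ge\sqrt\kappa$. Up to logarithms, ReplayZO needs $d\kappa^{1/2+o(1)}$ steps whenever the effective rank is at least $d\kappa^{-o(1)}$, and this exponent is optimal even with unlimited memory. With no assumption on the effective rank, a stateless schedule needs only $d\kappa^{1-c}$ steps, for an absolute constant $c>0$. The proof turns the stiff directions of the loss into a momentum buffer and enlarges this buffer recursively.

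## 1 Introduction

**Table 1.** Steps per constant-factor reduction of a convex quadratic loss in $d$ variables. The Hessian has rank $n$, nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, condition number $\kappa=\lambda_1/\lambda_n$ and effective rank $r=\sum_i\lambda_i/\lambda_1$. The last three rows assume $n\ge\sqrt\kappa$.

| Method | Numbers stored | Steps |
|---|---|---|
| MeZO (Malladi et al., 2023) | $d$ | $O(r\kappa)$ |
| AdaMeZO (Cai et al., 2026) | $(1+\delta)d$ | no accelerated bound given |
| Accelerated random search (Nesterov & Spokoiny, 2017) | $\ge 2d$ | $O(d\sqrt\kappa)$ |
| Zeroth-order heavy ball (Yue et al., 2023) | $\ge 2d$ | $\tilde O(\sum_i\sqrt{\lambda_i/\lambda_n})$ |
| **This paper**, $r\ge n\kappa^{-o(1)}$ | $d$ | $\tilde O(n\kappa^{1/2+o(1)})$ |
| **This paper**, any spectrum | $d$ | $\tilde O(n\kappa^{1-c})$ |
| **This paper**, any spectrum | $(1+\kappa^{-c(\varepsilon)})d$ | $\tilde O(n\kappa^{1/2+\varepsilon})$ |

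Memory is a main obstacle to fine-tuning large models. MeZO removes all model-sized storage except the weights. It measures the slope of the loss along a random direction, regenerates that direction from its seed, and adds a multiple of it to the weights.

As Table 1 shows, the standard accelerated methods give up this advantage. Even Chebyshev step sizes, which accelerate gradient descent without momentum, need the whole gradient to be collected before any weight changes.

Cai, Chen and Zhu (2026) suggest a way out. Their optimizer AdaMeZO keeps the last few seeds and slopes, and rebuilds truncated Adam moments from them. They report empirical gains and state an $O(T^{-1/2})$ stationarity bound, which does not separate the method from MeZO. Their work raises a basic question. *Can replaying seeds provide the acceleration that stored momentum provides?*

We answer this question for quadratic losses. Our method replays the directions and measures their slopes anew, so it needs no history of slopes. It never reads a weight. The contributions are as follows.

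1. We construct ReplayZO, a fixed schedule of single-direction steps. Only the weights and a step counter pass from one step to the next.
2. We prove a non-asymptotic bound of $\tilde O\big(r\kappa^{1/2+\varepsilon}(2n/r)^{C\log(2/\varepsilon)}\big)$ steps, for a Hessian with arbitrary eigenvectors and spectrum, subject to a logarithmic lower bound on $r$. The ambient dimension does not appear. The last three rows of Table 1 follow.
3. We show that replay is responsible for the gain. With fresh directions, every schedule of the same steps can need $\Omega(n\kappa)$ steps to reduce the expected loss by a constant factor.

## 2 Related Works

### 2.1 Zeroth-Order Optimizers

HiZOO (Zhao et al., 2024) uses a third loss value per step to measure curvature, as we do, and stores a diagonal preconditioner. Dbouk et al. (2026) find that zeroth-order second moments are nearly equal across coordinates in high dimension, and replace them by one scalar. Qin et al. (2024) reuse a finite pool of seeds to save communication.

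Yue et al. (2023) prove the $O(r\kappa)$ bound for Gaussian random search and the heavy-ball bound in Table 1. Dorn et al. (2026, Corollary 2.4) show that strongly convex quadratics require $\Omega(d\min\{d,\sqrt\kappa\})$ exact loss values, even for randomized algorithms with unlimited memory.

### 2.2 Acceleration by Step Sizes

Step sizes alone accelerate full-gradient descent on quadratics (Young, 1953; Agarwal et al., 2021), and partially accelerate it on smooth convex functions (Altschuler & Parrilo, 2025). Shugart and Altschuler (2025) use negative step sizes for saddle-point problems. Successive over-relaxation works in place, but its classical square-root speedup needs a consistently ordered matrix (Young, 1954). To our knowledge, no previously published stateless single-direction method improves the exponent of $\kappa$ on general quadratics.

### 2.3 Computing in Occupied Memory

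Using a register that holds unknown data and then restoring it is the idea of catalytic computation (Buhrman et al., 2014). Cook et al. (2025) apply it to in-place linear algebra with readable memory. Here the registers themselves must first be built from loss evaluations.

We also borrow the following techniques:

- multiplication by commutators (Ben-Or & Cleve, 1992);
- error cancellation in commutators, from the Solovay–Kitaev theorem (Dawson & Nielsen, 2006);
- cancellation by sign flips (Viola & Lloyd, 1998);
- Chebyshev expansions through powers of a rotation (Childs et al., 2017);
- the randomized range-finder estimate (Halko et al., 2011).

## 3 Methods

This section defines the optimizer and outlines its schedule. Appendix A gives the complete construction.

### 3.1 Preliminaries

Seed $i$ regenerates a vector $z_i\in\mathbb R^d$. As usual, the $z_i$ are modeled as independent $\mathcal N(0,I_d)$ vectors. Fix any perturbation scale $\mu>0$.

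**Definition 3.1 (Replay step).** A step is specified by seeds $i,i'$, real numbers $\theta,\eta$, and a bit $\chi$. With $z=z_i+\theta z_{i'}$, it measures
$$
p=\frac{\mathcal L(\boldsymbol w+\mu z)-\mathcal L(\boldsymbol w-\mu z)}{2\mu},\qquad
q=\frac{\mathcal L(\boldsymbol w+\mu z)+\mathcal L(\boldsymbol w-\mu z)-2\mathcal L(\boldsymbol w)}{\mu^2},
$$
and updates
$$
\boldsymbol w\gets \boldsymbol w-\frac{\eta\,p}{1+\chi\eta q}\,z. \tag{1}
$$
A *word* is a finite list of steps.

For $\chi=0$ this is the MeZO update along $z$. For $\chi=1$ it is the corresponding implicit update.

> **Algorithm 1: ReplayZO**
>
> **Input:** weights $\boldsymbol w$, the word of Theorem 4.3, number of cycles $K$.
>
> Repeat $K$ times: for each step of the word, regenerate $z$, measure $p$ and $q$ by in-place perturbation, apply (1), and discard $p$ and $q$.

Suppose that $\mathcal L$ is a convex quadratic with Hessian $H$ and minimizer $\boldsymbol w^\star$. Put $y=H^{1/2}(\boldsymbol w-\boldsymbol w^\star)$ and $g=H^{1/2}z$. The excess loss is $|y|^2/2$, and a step multiplies $y$ by
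$$
I-\eta gg^\top\quad(\chi=0),\qquad (I+\eta gg^\top)^{-1}\quad(\chi=1).
$$
These matrices exist and are invertible almost surely. A word therefore has an exact inverse of the same length: reverse the list and replace each $(\eta,\chi)$ by $(-\eta,1-\chi)$.

### 3.2 The Weights Already Contain a Buffer

Let $g_i=H^{1/2}z_i$. If $m$ is a small multiple of the effective rank, then $g_1,\dots,g_m$ are nearly orthogonal. We use the coordinates of $y$ in their span as a buffer.

Replaying these seeds with a negative learning rate amplifies the buffer and leaves the orthogonal part of $y$ unchanged. To load slopes into the buffer, we shrink it, couple it very weakly to other seeds, and amplify it again. The old content is restored and the wanted coupling becomes large, while the side effects stay small. Reversing the order moves the weights by the buffer's content.

### 3.3 The Buffer Can Grow Without Being Emptied

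The first buffer is too small to hold a full momentum vector. It can serve as momentum for one new block of seeds. We run undamped momentum forward and backward in time, and add weighted slopes into a second part of the buffer. Symmetric weights cancel the unknown initial momentum.

This copies the new block's coordinates into the buffer, at a cost proportional to the square root of the block's condition number. The new block then becomes part of the buffer. After $O(\log(2n/r))$ enlargements, the buffer is large enough to finish the problem. The block condition numbers multiply to about $\kappa$, up to a constant factor per block, which gives the square root.

## 4 Theory

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Assumption 4.1 (Quadratic loss).** Exact values of
$$
\mathcal L(\boldsymbol w)=\mathcal L^\star+\tfrac12(\boldsymbol w-\boldsymbol w^\star)^\top H(\boldsymbol w-\boldsymbol w^\star)
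$$
are available, where $H\succeq0$ has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $\kappa=\lambda_1/\lambda_n$, $r=\operatorname{tr}H/\lambda_1$ and $M=n/r\in[1,\kappa]$.

We use one standard probabilistic fact, which combines Gordon's comparison inequalities with Gaussian concentration.

**Lemma 4.2 (Gordon, 1985).** Let $A$ be a fixed matrix, let $Z$ have $k$ columns and independent standard Gaussian entries, and let $\xi\ge1$. With probability at least $1-2e^{-\xi^2/2}$, every unit vector $v$ satisfies
$$
\big|\,|AZv|-\|A\|_F\big|\le\|A\|(\sqrt k+2\xi).
$$

**Theorem 4.3 (Acceleration without state).** Let $0<\varepsilon\le1/2$ and $r\ge C\varepsilon^{-2}\log(2M)$. There is a word, depending only on $\varepsilon$ and the eigenvalues of $H$, that uses at most $2n$ seeds and has at most
$$
T_0=r\,\kappa^{1/2+\varepsilon}\,(2M)^{C\log(2/\varepsilon)}\log^2(2n)
$$
steps, with the following property. With probability at least $1-e^{-c\varepsilon^2r}$ over the seeds, for every initial point $\boldsymbol w_0$ and every $K$, the output $\boldsymbol w_K$ of $K$ cycles satisfies
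$$
\mathcal L(\boldsymbol w_K)-\mathcal L^\star\le4^{-K}\big(\mathcal L(\boldsymbol w_0)-\mathcal L^\star\big).
$$
On the same event, every run of consecutive steps multiplies $|y|$ by at most $T_0^{C}$.

The last assertion means that rounding errors are amplified only polynomially. The word is generated by a recursion that uses $\operatorname{polylog}(T_0)$ scalars, none of which depends on a loss value.

**Corollary 4.4.** Let $n\ge\sqrt\kappa$ and let $\kappa$ be large. The following numbers of steps reduce the excess loss by a factor of $4$ with probability at least $0.99$.

- **(a)** If $M=\kappa^{o(1)}$, then $\tilde O(n\kappa^{1/2+o(1)})$ steps suffice with no state. If $M=O(1)$, then $\tilde O(n\sqrt\kappa)$ steps suffice.
- **(b)** For every spectrum, $\tilde O(n\kappa^{1-c})$ steps suffice with no state.
- **(c)** For every spectrum and every fixed $\varepsilon\in(0,1/2]$, $\tilde O(n\kappa^{1/2+\varepsilon})$ steps suffice with $\lceil\delta n\rceil$ extra scalars, where $\delta=\kappa^{-c\varepsilon/\log(2/\varepsilon)}$.

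**Remark 4.5 (Tuning and optimality).** It is enough to know $n$, $\lambda_1$, and upper bounds on $\kappa$ and $M$. In exact arithmetic, a search that stores one loss value then gives a bound of the same form (Appendix A.7). The exponent $1/2$ in (a) and (c) matches the lower bound of Dorn et al. (2026). That bound persists for $M\le2$, because any instance can be padded with equally many coordinates of maximal curvature.

For comparison, we record a mean-square lower bound in the spirit of Kidambi et al. (2018).

**Proposition 4.6 (Fresh directions do not accelerate).** Let $H=\operatorname{diag}(I_k,I_k/\kappa)$ with $k\ge\max\{\kappa^2,8\}$, so that $n=2k$ and $M\le2$. Start with equal positive loss in the two blocks. Suppose that step $t$ draws a fresh $z\sim\mathcal N(0,I_n)$ and subtracts $\eta_t(q)\,p\,z$, where $\eta_t$ is any prescribed function. Reducing the expected excess loss by a factor of $4$ takes at least $n\kappa/64$ steps.

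The proofs are in Appendix A.

## 5 Conclusion, Limitations and Future Works

On quadratics, replayed seeds can replace stored momentum. They give the optimal exponent at high effective rank and improve the worst-case exponent in general.

The result concerns what is possible, and we do not propose the schedule for practical fine-tuning. Its constants are large, the constant $c$ in Corollary 4.4(b) is small, and the loss rises within a cycle. Polynomial error amplification calls for $O(\log T_0)$ guard bits per weight, which can cost as much as a low-precision buffer. Minibatch noise and non-quadratic losses are not covered.

When $M$ is a large enough power of $\kappa$, Theorem 4.3 does not improve on MeZO's $r\kappa$. We do not know whether $n\kappa^{1/2+o(1)}$ steps suffice for every spectrum with no state at all.

## Appendix A: Detailed Convergence Analysis

Rescale so that $\lambda_1=1$, and work in an eigenbasis of the range of $H$. Then $y\in\mathbb R^n$ and $G=[g_1,\dots,g_N]=H^{1/2}Z$, where $Z$ is an $n\times N$ standard Gaussian matrix. For an interval $\mathcal I$ of indices, $G_{\mathcal I}$ denotes the corresponding columns. We identify a word with its matrix. In a product, the rightmost factor acts first.

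### A.1 Ladders, Gates and Prices

**Definition A.1 (Ladder).** A ladder consists of integers $m_0<\dots<m_{J+1}=N$ and numbers $s_j>0$, $\Gamma_j\ge1$ for $0\le j\le J$, such that
$$
\tfrac18m_j\le m_{j+1}-m_j\le \tfrac13m_j,\qquad N\ge2m_0,\qquad s_0=4r,\qquad s_j\le\Gamma_js_{j+1}\ \ (j<J).
$$
Let $P_j$ project onto the orthogonal complement of $g_1,\dots,g_{m_j}$, and put $Y_j=P_jG_{(m_j,m_{j+1}]}/\sqrt{s_j}$. We say that $G$ *fits* the ladder if:

- **(F1)** $\|G_{\mathcal I}^\top G_{\mathcal I}/r-I\|\le c_0$ for every interval with $|\mathcal I|\le2m_0$;
- **(F2)** $\|P_jG_{\mathcal I}\|^2\le s_j$ for every $j\le J$ and every interval with $|\mathcal I|\le m_j$;
- **(F3)** $Y_j^\top Y_j\succeq I/\Gamma_j$ for $j<J$, and $Y_JY_J^\top\succeq P_J/\Gamma_J$.

Here $c_0$ is a small absolute constant fixed in Lemma A.6. We write $\Pi=\prod_{j=0}^J\Gamma_j$.

Suppose that $G$ fits. Put $Q_0=G_{[1,m_0]}/\sqrt r$ and $Q_{j+1}=[Q_j,Y_j]$ for $j<J$. At level $j\le J$, write uniquely
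$$
y=Q_ju+x,\qquad x=P_jy,\qquad\text{and set}\quad \|y\|_j^2=|u|^2+|x|^2 .
$$
The vector $u$ is the buffer. Conditions (F1)–(F3) give
$$
\tfrac12|y|\le\|y\|_0\le2|y|,\qquad \|y\|_j\le\|y\|_{j+1}\le\sqrt{\Gamma_j}\,\|y\|_j. \tag{2}
$$

**Definition A.2 (Gates).** A *register* is an interval of coordinates of $u$. Let $u_A$ be a register, let $\mathcal I$ be an interval of seeds of the same length, let $Y=P_jG_{\mathcal I}/\sqrt{s_j}$, and let $|\alpha|\le1$. The level-$j$ gates are:

- *read:* $u_A\gets u_A+\alpha Y^\top x$;
- *write:* $x\gets x+\alpha Yu_A$;
- *add:* $u_A\gets u_A+\alpha u_B$, for a disjoint register $u_B$ of the same length;
- *erase:* $u\gets0$.

A linear map $U$, which may depend on $G$, has *price* at most $\mathcal C$ if the following holds. For every $\nu\in(0,1]$ there is a word of length at most $\mathcal C\nu^{-\varepsilon}$, independent of $G$, that is within $\nu$ of $U$ in operator norm whenever $G$ fits. For level-$j$ gates we use the norm $\|\cdot\|_j$.

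A *run* of a product is a block of consecutive factors, possibly empty. A product is *$\Xi$-bounded* if every run has norm at most $\Xi$, and so does the inverse of every run that contains no erase gate.

**Lemma A.3 (Propagation of errors).**

1. Perturb the factors of a $\Xi$-bounded product by errors whose norms sum to $e\le1/\Xi$. Then every run changes by at most $2\Xi^2e$. In particular, the price of a $\Xi$-bounded product of $k$ maps is at most $(4k\Xi^3)^\varepsilon$ times the sum of their prices.
2. Let $[U,V]=UVU^{-1}V^{-1}$. Suppose that $U,\tilde U$ are within $a\le\frac12$ of $I$, and $V,\tilde V$ are within $b\le\frac12$ of $I$. Then
$$
\|[\tilde U,\tilde V]-[U,V]\|\le16\big(b\|\tilde U-U\|+a\|\tilde V-V\|\big).
$$

*Proof.* For part 1, expanding in the individual errors $e_i$ bounds the change by $\Xi\big(\prod_i(1+\Xi e_i)-1\big)\le2\Xi^2e$. For the price, request accuracy $\nu/(4k\Xi^3)$ from each factor. With this choice the product of the approximations is also $2\Xi$-bounded.

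For part 2, write $[U,V]=I+(UV-VU)U^{-1}V^{-1}$, and let $e_U,e_V$ be the two errors. The matrix $UV-VU$ is bilinear in $U-I$ and $V-I$. It has norm at most $2ab$ and changes by at most $2(be_U+ae_V)$. The matrix $U^{-1}V^{-1}$ has norm at most $4$ and changes by at most $8(e_U+e_V)$. Combining these bounds proves the claim. ∎

### A.2 Gaussian Seeds Fit a Ladder

**Lemma A.4.** Suppose that $r\ge C\varepsilon^{-2}\log(2M)$. There is a ladder, depending only on $\varepsilon$ and the eigenvalues, with
$$
m_0\le r,\qquad N\le2n,\qquad J+1\le C\log(2M),\qquad \Pi\le(C\varepsilon^{-5})^{J+1}\kappa^{1+\varepsilon},
$$
that $G$ fits with probability at least $1-e^{-c\varepsilon^2r}$.

*Proof.* **Choice of levels.** Put $t(k)=\sum_{i>k}\lambda_i$ and $a_j=0.8n\cdot1.2^{\,j-J}$. Here $J$ is the least integer with $a_0\le c_1r$, for a small constant $c_1$. Let $K=\lceil1/\varepsilon\rceil$ and $\Delta_j=\lfloor a_j/(100K)\rfloor$. The hypothesis on $r$ gives $\Delta_j\ge c\varepsilon a_j\ge1$.

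The window $[a_j,1.05a_j]$ contains $K$ consecutive intervals of length $3\Delta_j$ with integer endpoints. Choose the one over which $t$ drops by the smallest ratio, and write it as $[m_j-2\Delta_j,m_j+\Delta_j]$. Put $t_j^+=t(m_j-2\Delta_j)$ and $t_j^-=t(m_j+\Delta_j)$. The windows are disjoint and lie in $[0,0.84n]$, where $0.16n/\kappa\le t\le n$. Hence
$$
\prod_{j=0}^J t_j^+/t_j^-\le(7\kappa)^\varepsilon. \tag{3}
$$
Put $N=m_J+\lfloor m_J/3\rfloor$. For $j<J$ we have $1.14\le m_{j+1}/m_j\le1.26$, so the size conditions of Definition A.1 hold.

We apply Lemma 4.2 with $\xi=c\varepsilon\sqrt r$, taking $c$ so small that $2\xi\le\Delta_j/(4\sqrt{2m_j})$ for all $j$. For $k\le2m_j$, a Gaussian $k\times(k-\Delta_j)$ matrix then has smallest singular value at least
$$
\sqrt k-\sqrt{k-\Delta_j}-2\xi\ge c\varepsilon\sqrt{m_j}. \tag{4}
$$
Every interval of at most $2m_j$ seeds lies in one of $O(n/m_j)$ fixed intervals of at most $4m_j$ seeds. Thus only $O(\sum_jn/m_j)=O(M)$ applications of the lemma are needed below. They all succeed with the stated probability.

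**Condition (F1).** The singular values of $G_{\mathcal I}$ are within $3\sqrt{m_0}$ of $\sqrt r$. For small $c_1$ this proves (F1), and also (F2) for $j=0$.

**Condition (F2) for $j\ge1$.** Let $k=m_j-\Delta_j$ and $\mathcal A=[1,m_j]$. Let $Z^{\rm top}$ consist of the first $k$ rows of $Z$. By (4), $Z^{\rm top}_{\mathcal A}$ has full row rank, and $X=(Z^{\rm top}_{\mathcal A})^+Z^{\rm top}_{\mathcal I}$ has norm at most $C/\varepsilon$. The first $k$ rows of $G_{\mathcal I}-G_{\mathcal A}X$ vanish. Lemma 4.2 applied to the remaining rows gives
$$
\|P_jG_{\mathcal I}\|\le\|G_{\mathcal I}-G_{\mathcal A}X\|\le\frac C\varepsilon\Big(\sqrt{t(k)}+\sqrt{m_j\lambda_{k+1}}\Big).
$$
Since $\lambda_{k+1}\le t_j^+/\Delta_j$, we may take $s_j=C\varepsilon^{-3}t_j^+$.

**Condition (F3) for $j<J$.** Let $m=m_{j+1}$ and $k=m+\Delta_{j+1}$. Apply (4) to consecutive groups of $k$ rows. This gives
$$
G_{[1,m]}^\top G_{[1,m]}\succeq c\varepsilon^2m\sum_{l=1}^{\lfloor n/k\rfloor}\lambda_{lk}\,I\succeq c\varepsilon^2t_{j+1}^-\,I .
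$$
The Schur complement $s_jY_j^\top Y_j$ inherits this lower bound. Take $\Gamma_j=s_j/(c\varepsilon^2t_{j+1}^-)$. Then $\Gamma_j\ge1$ and $s_j\le\Gamma_js_{j+1}$.

**Condition (F3) for $j=J$.** The subspace $H^{1/2}\operatorname{range}(P_J)$ has dimension at most $0.2n$. It is independent of the last $N-m_J\ge0.26n$ columns $Z'$ of $Z$. Hence $|Z'^\top H^{1/2}x|^2\ge cn|x|^2/\kappa$ for all $x\in\operatorname{range}(P_J)$. Take $\Gamma_J=s_J\kappa/(cn)\ge1$.

Finally,
$$
\Pi=\frac{4r\kappa}{cn}\prod_{j=1}^J\frac{s_j}{c\varepsilon^2t_j^-},
$$
and (3) gives the bound on $\Pi$. ∎

The rest of the construction is deterministic, and assumes that $G$ fits.

### A.3 Momentum in an Occupied Register

Fix a level $j$ and a block $Y=P_jG_{\mathcal I}/\sqrt{s_j}$ with $\ell$ columns. Suppose that the nonzero eigenvalues of $S=Y^\top Y$ lie in $[1/\Gamma,1]$. Write $x=Yv+x'$ with $Y^\top x'=0$. Let $u_1,u_2$ be disjoint registers of length $\ell$.

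We treat $v$ as one more register. Write $E_{aa'}(X)$ for the map that adds $X$ times register $a'$ to register $a$. The reads and writes for this block are $E_{av}(\alpha S)$ and $E_{va}(\alpha I)$. For three distinct registers,
$$
[E_{aa'}(X),E_{a'a''}(X')]=E_{aa''}(XX'). \tag{5}
$$
If $S$ is singular, start from $v=Y^+x$ and update $v$ by these same formulas. The relation $x=Yv+x'$ is preserved, so identities in the variables $(u,v,x')$ remain valid for $y$.

**Lemma A.5.** For every integer $D\ge1$ there is a polynomial $R$, with $R(0)=1$ and $|R|\le2e^{-D/\sqrt\Gamma}$ on $[1/\Gamma,1]$, such that for $|\alpha|\le1$:

1. $E_{12}(\alpha(I-R(S)))$ is a product of $O(D)$ reads and writes;
2. $E_{1v}(\alpha(I-R(S)))$ is a product of $O(D)$ reads, writes and adds.

Both products are $(2D\Gamma)^C$-bounded.

*Proof.* Put $\gamma=1/\Gamma$, let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and take
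$$
R(s)=\mathcal T_D\Big(\frac{2+\gamma-2s}{2-\gamma}\Big)\Big/\mathcal T_D\Big(\frac{2+\gamma}{2-\gamma}\Big).
$$
This has the stated decay, and $|R|\le1$ on $[0,2]$. Markov's inequality for polynomials gives $|R'|\le D^2$ there. Substitute $s=1-\cos\vartheta$ and expand
$$
\frac{1-R(s)}{s}=\sum_{|k|\le D}b_k\cos k\vartheta,\qquad b_{-k}=b_k .
$$
For $0<\vartheta\le\pi$, the left side is at most $\min\{D^2,\pi^2/\vartheta^2\}$ in absolute value. Integrating gives $|b_k|\le2D$.

Consider the undamped momentum step $U=E_{2v}(-S)E_{v2}(I)E_{2v}(-S)$. On the eigenspace of $S$ with eigenvalue $1-\cos\vartheta$, it satisfies
$$
U^k\begin{pmatrix}v\\u_2\end{pmatrix}=
\begin{pmatrix}\cos k\vartheta&\sin k\vartheta/\sin\vartheta\\-\sin\vartheta\sin k\vartheta&\cos k\vartheta\end{pmatrix}
\begin{pmatrix}v\\u_2\end{pmatrix}\qquad(k\in\mathbb Z),
$$
with the limiting value at $\vartheta=0$. The upper right entry is odd in $k$, so the contribution of $u_2$ cancels in
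$$
\prod_{k=-D}^{D}U^{-k}E_{1v}\Big(\frac{\alpha b_k}{2D}S\Big)U^k=E_{1v}(X),\qquad X=\frac{\alpha}{2D}\big(I-R(S)\big).
$$
Adjacent powers of $U$ telescope, leaving $O(D)$ gates. Exchanging the registers gives $E_{2v}(X)$. By (5), the two required maps are
$$
[E_{1v}(X),E_{v2}(I)^{2D}]\qquad\text{and}\qquad[E_{12}(I)^{2D},E_{2v}(X)].
$$
Here the inverses are obtained by changing the signs of the coefficients.

Since $\|U^k\|\le|k|+2$, every initial segment of these products, and its inverse, has norm at most $(2D)^C$ in the variables $(u,v,x')$. A run is a quotient of two initial segments. Passing to $\|\cdot\|_j$ costs a factor of at most $\sqrt\Gamma$. ∎

### A.4 The First Buffer

**Lemma A.6.** Every level-$0$ gate has price at most $C\varepsilon^{-2}m_0\log^2(2n)$.

*Proof.* Write $m=m_0$ and $Q=Q_0$, with columns $\hat g_i$. Put $S_0=Q^\top Q$ and $\rho=10^5$.

**The amplifier.** Let $k=\lceil C\log(2n)\rceil$, and define $\sigma>0$ by $(1+\sigma)^k=\rho$. A sweep applies $I+\sigma\hat g_i\hat g_i^\top$ for $i=1,\dots,m$. Let $\Omega$ consist of $k$ sweeps.

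Step $i$ fixes $x$ and adds $\sigma(S_0u)_i$ to coordinate $i$ of $u$. A sweep therefore maps $u$ to
$$
u+\sigma(I-\sigma L)^{-1}S_0u,
$$
where $L$ is the strictly lower triangular part of $S_0$. Repeated halving writes $L$ as a sum of $\lceil\log_2m\rceil$ matrices, each made of submatrices of $S_0$ with disjoint rows and columns. Thus $\|L\|\le2\lceil\log_2m\rceil$, and we choose $k$ so that $\sigma\|L\|\le c_0$.

A sweep is then $(1+\sigma)I+O(c_0\sigma)$, and $k\sigma\le2\log\rho$. For a small enough absolute constant $c_0$, the word $\Omega$ fixes $x$ and acts on $u$ as
$$
\Lambda=\rho(I+F),\qquad\|F\|\le0.01 .
$$
The same calculation shows that a partial sweep is within $2\sigma$ of $I$. Hence $\Omega$ is $C$-bounded. The word $\Omega^{-t}$ approximates erase within $2^{-t}$.

**Weak couplings.** For a read or write gate, let $\hat Y\in\mathbb R^{n\times m}$ contain $\alpha G_{\mathcal I}/\sqrt{s_0}$ in the columns of the register, and zeros elsewhere. Call its columns $\hat y_i$. We have $\|\hat Y\|\le1$. The targets are $u\gets u+\hat Y^\top x$ and $x\gets x+P_0\hat Yu$.

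For a read, put
$$
X(\tau)=\prod_{i=1}^m\Big(I+\tfrac\tau2(\hat g_i+\hat y_i)(\hat g_i+\hat y_i)^\top\Big)\Big(I-\tfrac\tau2(\hat g_i-\hat y_i)(\hat g_i-\hat y_i)^\top\Big).
$$
Then $X'(0)=Q\hat Y^\top+\hat YQ^\top$. Its block from $x$ to $u$ is $\hat Y^\top$.

For a write, let $\Omega_\tau$ be $\Omega$ with each $\hat g_i$ replaced by $\hat g_i+\tau\hat y_i$, and put $X(\tau)=\Omega^{-1}\Omega_\tau$. Each step of $\Omega_\tau$ adds a multiple of a column of $Q+\tau\hat Y$. Hence $\Omega_\tau=I+(Q+\tau\hat Y)\Theta(\tau)$, where $\Theta$ is a matrix polynomial with $\Theta(0)Q=\Lambda-I$. Since $P_0\Omega^{-1}=P_0$, the block of $X'(0)$ from $u$ to $x$ is $P_0\hat Y(\Lambda-I)$.

In both cases $X(\tau)$ is a word of replay steps. Its matrix is polynomial in $\tau$, and $X(0)=I$. By Lemma A.3(1), it is $C$-bounded for complex $|\tau|\le c/(mk)$. Cauchy's estimates give a number $B=(2n)^C$ such that
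$$
\|X'(0)\|\le B,\qquad\|X(\tau)-I-\tau X'(0)\|\le B|\tau|^2\quad\text{for }|\tau|\le1/B. \tag{6}
$$

**Correcting the uneven amplification.** Put $\phi(\zeta)=1$ for a read and $\phi(\zeta)=\rho\zeta-1$ for a write. Expand $\zeta^{-t}/\phi(\zeta)=\sum_{i\ge0}f_i(\zeta-1)^i$. Cauchy's estimate on $|\zeta-1|=1/2$ gives $|f_i|\le2^{t+i}$. Define
$$
\psi(\zeta)=\zeta^t\sum_{i=0}^tf_i(\zeta-1)^i=\sum_{l=t}^{2t}\psi_l\zeta^l .
$$
Summing geometric series gives
$$
\sum_l|\psi_l|\le2\cdot8^t,\qquad\|\phi(I+F)\psi(I+F)-I\|\le\rho\,20^{-t}. \tag{7}
$$

Let $\tau_l=\psi_l\rho^{-l}$ and $t\ge C\log(2n)$, so that $|\tau_l|\le1/B$. Multiply the following factors over $l=t,\dots,2t$:
$$
\Omega^lX(\tau_l)\Omega^{-l}\quad\text{for a read},\qquad \Omega^{-l}X(\tau_l)\Omega^{l}\quad\text{for a write}.
$$
We compare factor $l$ with the respective shear
$$
u\gets u+\psi_l(I+F)^l\hat Y^\top x,\qquad\text{or}\qquad x\gets x+\psi_lP_0\hat Y\phi(I+F)(I+F)^lu .
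$$
By (6), the error in the amplified block is at most $B\tau_l^2(1.01\rho)^l$. Since $\|\Lambda\|\|\Lambda^{-1}\|\le1.03$, the error in each other block is at most $2B|\tau_l|1.03^l$. Thus each factor has error at most $CB(70/\rho)^t$.

The shears combine additively, and their product is $(C9^t)$-bounded. By Lemma A.3(1) and (7), our word differs from the target gate by at most
$$
CBt\,(81\cdot70/\rho)^t+\rho\,20^{-t}\le CB2^{-t}.
$$
Take $t=\lceil C\log(2n/\nu)\rceil$. Adjacent powers of $\Omega$ telescope, so the length is $O(m\log(2n)\log(2n/\nu))$.

**Adds.** For registers of length $\ell$, apply Lemma A.5(1) with $\mathcal I=(m,m+\ell]$. By (F1) we may take $\Gamma=8$. Choose $D=\lceil C\log(2/\nu)\rceil$, and implement each read and write to accuracy $\nu/(2D)^C$. This approximates the add gate within $\nu$. Its length is at most
$$
Cm\log(2n)\log(2n/\nu)\log(2/\nu)\le C\varepsilon^{-2}m\log^2(2n)\,\nu^{-\varepsilon}.
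$$
This bound also covers the other three gates. ∎

### A.5 Enlarging the Buffer

Using Lemma A.5 at full accuracy would lose a factor $\log(1/\nu)$ at every level. That loss would be too large for Corollary 4.4(b). We avoid it by computing smaller corrections less accurately.

**Lemma A.7.** Let $j<J$. If all level-$j$ gates have price at most $\mathcal C$, then all level-$(j+1)$ gates have price at most $C\varepsilon^{-3}\Gamma_j^{1/2+C\varepsilon}\mathcal C$.

*Proof.* Use the notation of Section A.3 with $Y=Y_j$, $\Gamma=\Gamma_j$ and $\ell=m_{j+1}-m_j$. The new buffer is $(u,v)$, and $x'=P_{j+1}y$. We use the norm $\|\cdot\|_{j+1}$ throughout. By (2), old gates have price at most $\Gamma^{\varepsilon/2}\mathcal C$ in this norm. Let $u_1,u_2,u_3$ be the first three consecutive registers of length $\ell$ in $u$.

**Step 1: a rough copy.** Take $D=\lceil7\sqrt\Gamma\rceil$ in Lemma A.5, and abbreviate $R=R(S)$. Then $\|R\|\le\beta:=1/256$. For distinct $a,a'\in\{1,2,3\}$, call the maps
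$$
E_{aa'}(R)=E_{aa'}(I)E_{aa'}(R-I),\qquad E_{av}\big(\tfrac\beta2(I-R)\big)
$$
*basic*. Each is within $\beta$ of $I$. By Lemmas A.3 and A.5, each has price at most $\mathcal C'=C\Gamma^{1/2+C\varepsilon}\mathcal C$.

**Step 2: an accurate copy.** The matrix $X_k=R^{k-1}\cdot\frac\beta2(I-R)$ is a product of $k$ factors. Split them into two nearly equal groups and apply (5), using as the intermediate register one of $u_1,u_2,u_3$ that is neither source nor target. Repeating this expresses $E_{av}(X_k)$ as a nested commutator of at most $4k^2$ basic maps and their inverses.

Implement each basic map to accuracy $\nu'\le\beta$, and use exact inverse words in the commutators. We claim that a subexpression with $k$ factors has error at most $\nu'4^{1-k}$. This bound implies that both the subexpression and its approximation are within $2\beta4^{1-k}$ of $I$. The claim holds for $k=1$. By induction, Lemma A.3(2) bounds the error for larger $k$ by
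$$
64\beta\nu'4^{2-k}=\nu'4^{1-k}.
$$

Given $\nu\le\beta/2$, let $k^*$ be the largest integer with $2^{k^*}\nu\le\beta$. For $1\le k\le k^*$, implement $E_{av}(X_k)$ with $\nu'=2^k\nu$. The errors sum to at most $4\nu$. The exact product is $2$-bounded and equals
$$
\prod_{k=1}^{k^*}E_{av}(X_k)=E_{av}\big(\tfrac\beta2(I-R^{k^*})\big),
$$
which is within $\nu$ of $E_{av}(\frac\beta2I)$. Our word therefore approximates $E_{av}(\frac\beta2I)$ within $33\nu$. Its length is at most
$$
\sum_{k\ge1}4k^2\,\mathcal C'(2^k\nu)^{-\varepsilon}\le C\varepsilon^{-3}\mathcal C'\nu^{-\varepsilon}.
$$
Repeating it $2/\beta$ times shows that $E_{av}(I)$ has price at most $C\varepsilon^{-3}\mathcal C'$. The same bound holds for the swap
$$
\Sigma_a=E_{va}(-I)E_{av}(I)E_{va}(-I):\ (u_a,v)\mapsto(v,-u_a).
$$
The map $\Sigma_a^2$ negates $u_a$ and $v$, and $\Sigma_a^{-1}=\Sigma_a^3$.

**Step 3: the new gates.** The new erase is the old erase, followed by $\Sigma_1$, followed by the old erase.

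Since $m_{j+1}\le9\ell$, every other new gate splits into $O(1)$ gates whose registers have length at most $\ell$ and each lie entirely in $u$ or entirely in $v$. Such a register in $u$ misses at least one of $u_1,u_2,u_3$. If one of these gates involves $v$, conjugate by $\Sigma_a$, where $u_a$ is not involved. This reduces us to gates with all registers in $u$. An add gate of this kind is an old add gate.

It remains to treat a read or write on a register $u_A$ inside $u$. Choose $u_a$ disjoint from $u_A$. Put $h=\lceil\sqrt\Gamma\rceil$ and
$$
\alpha'=\frac{\alpha}{2h}\sqrt{s_j/s_{j+1}}\in[-1,1].
$$
Let $V$ be the $h$-th power of the corresponding old gate with coefficient $\alpha'$.

- For a read, $V$ adds $\frac\alpha2G_{\mathcal I}^\top(Yv+x')/\sqrt{s_{j+1}}$ to $u_A$.
- For a write, $V$ adds $\frac\alpha2P_{j+1}G_{\mathcal I}u_A/\sqrt{s_{j+1}}$ to $x'$, and adds a linear function of $u_A$ to $v$.

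In the product $\Sigma_a^2V\Sigma_a^2V$, the terms read from or written to $v$ cancel, and the other terms double. This product is exactly the required new gate.

Every new gate is thus a product of $O(1)$ swaps and $O(1)$ powers of old gates, each with exponent at most $h$. Such a product is $(2\Gamma)^C$-bounded. Lemma A.3(1) gives the stated price. ∎

### A.6 Proof of Theorem 4.3

**Contraction.** Take the ladder of Lemma A.4 and suppose that $G$ fits it. At level $J$, apply Lemma A.5 with $Y=Y_J$ and $D=\lceil7\sqrt{\Gamma_J}\rceil$. By (F3), the range of $Y$ equals that of $P_J$, so $x=Yv$. Define
$$
\Phi=\text{erase}\cdot E_{v1}(-I)\,E_{1v}(I-R(S))\cdot\text{erase}.
$$
Then $\Phi y=YR(S)v=R(YY^\top)P_Jy$. Hence $\|\Phi\|\le1/256$ in the Euclidean norm.

Implement $\Phi$ to accuracy $1/(16\sqrt\Pi)$ in $\|\cdot\|_J$. By (2), the Euclidean error is at most $1/4$. The resulting word has norm at most $1/2$, so each cycle divides the excess loss by at least $4$.

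**Length.** By Lemmas A.3 and A.5–A.7, the length is at most
$$
C\varepsilon^{-2}r\log^2(2n)\,(C\varepsilon^{-3})^{J+1}\,\Pi^{1/2+C\varepsilon}.
$$
By Lemma A.4, this is at most $r\log^2(2n)\,(2/\varepsilon)^{C\log(2M)}\kappa^{1/2+C\varepsilon}$. Running the construction with $\varepsilon/C$ in place of $\varepsilon$ gives $T_0$.

**Intermediate growth.** The requested accuracy shrinks by a factor of at most $(2\Gamma_j)^C$ at level $j$, and $\prod_j(2\Gamma_j)\le T_0^C$. Thus level-$0$ gates are requested with $\nu\ge T_0^{-C}$. Each level-$0$ read, write or erase consists of $O(\log T_0)$ words of the form $\Omega^{\pm1}$ or $X(\tau)$. These words are $C$-bounded, so their concatenation is $T_0^C$-bounded.

View the whole word as a tree with these level-$0$ words at its leaves. A run of steps splits into at most two partial leaves, and runs of whole children at the nodes on two paths from the root.

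At a node built by Lemma A.3(1), a run of children has norm at most $2\Xi$. A path meets $O(1)$ such nodes per level. They have $\Xi\le(2\Gamma_j)^C$, except for the node of a level-$0$ add, which has $\Xi\le T_0^C$. At a commutator node of Step 2 with $k$ factors, a run of children has norm at most $\exp(C2^{-k})$. Along a path, these last bounds multiply to at most $C$ per level.

The same bounds hold inside inverse words, since no word containing an erase is inverted. Multiplying along both paths gives $T_0^C$. Complete cycles are contractions, so the bound extends to runs across cycles. ∎

### A.7 Proofs of the Remaining Statements

**Proof of Corollary 4.4.** For (a), take $\varepsilon=\log(2M)/\log\kappa=o(1)$. Then
$$
T_0\le n\kappa^{1/2+C\varepsilon\log(2/\varepsilon)}\log^2(2n),
$$
which gives both claims. Since $r\ge\kappa^{1/2-o(1)}$, the hypothesis of the theorem holds.

For (b), taking $\varepsilon=1/4$ gives $T_0\le n\kappa^{3/4}(2M)^{C_1}\log^2(2n)$ for an absolute constant $C_1$. Put $c=1/(4C_1+4)$. If $M\le\kappa^c$, then $r\ge\kappa^{1/4}$, so the theorem applies and $T_0=\tilde O(n\kappa^{1-c})$. Otherwise use MeZO with fresh seeds and $\eta=1/(3r)$. Gaussian fourth moments give
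$$
\mathbb E|y_{\rm new}|^2=|y|^2-2\eta\,y^\top Hy+\eta^2\big(r\,y^\top Hy+2y^\top H^2y\big)\le\Big(1-\frac1{3r\kappa}\Big)|y|^2 .
$$
Here $r\kappa\le n\kappa^{1-c}$, and Markov's inequality finishes the proof.

For (c), append $\lceil\delta n\rceil$ dummy weights $\boldsymbol w'$ and add $\frac{\lambda_1}2|\boldsymbol w'|^2$ to the loss. The condition number is unchanged. The new rank is at most $2n$, and the new effective rank is at least $\delta n\ge\kappa^{1/4}$. Hence the new value of $M$ is at most $2/\delta$. Start at $\boldsymbol w'=0$ and apply the theorem with $\varepsilon/2$. ∎

**Details for Remark 4.5.** The construction needs $r$ only up to a small constant relative error, and $t_j^\pm$ only up to a factor of $2$. There are $O(\log(2M))$ candidates for $r$ and $\lceil1/\varepsilon\rceil$ candidates for each $m_j$.

The rounded values $t_j^\pm$ form a monotone sequence of length $2J+2$, drawn from $b=O(\log(2\kappa))$ powers of two. The number of such sequences is at most
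$$
\binom{b+2J+2}{2J+2}\le(1+\varepsilon)^{b+2J+2}\,\varepsilon^{-2J-2}.
$$
In total there are at most $\kappa^{C\varepsilon}(2M)^{C\log(2/\varepsilon)}$ candidate words.

Run each candidate of length at most $T_0$, and apply its inverse word if the loss increased. On the event of Theorem 4.3, one candidate contracts from every starting point. A pass through the candidates therefore divides the excess loss by at least $4$. Rescaling $\varepsilon$ gives a bound of the stated form.

**Proof of Proposition 4.6.** Split $\boldsymbol w-\boldsymbol w^\star=(e_1,e_2)$ and $z=(z^{(1)},z^{(2)})$. Put $a_1=\eta_t(q)|z^{(1)}|^2$ and $a_2=\eta_t(q)|z^{(2)}|^2/\kappa$. The two norms determine $q$. Given these norms, the two directions are independent and uniform on their spheres. Cross terms therefore vanish, and step $t$ multiplies $\mathbb E|e_i|^2$ by at least
$$
1+\mathbb E[a_i^2-2a_i]/k .
$$

Let $\sigma_t=\min\{\kappa,(\mathbb Ea_1^2)^{1/2}\}$. Since $\sigma_t^2\le k$, the factor for the first block is at least
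$$
1+\frac{\sigma_t^2-2\sigma_t}k\ge\Big(1-\frac2k\Big)\Big(1+\frac{\sigma_t^2}{2k}\Big)\ge\exp\Big(\frac{\sigma_t^2-16}{4k}\Big).
$$
The factor for the second block is at least $1-4\sigma_t/(\kappa k)$. If $\sigma_t=\kappa$, this follows from $a_2^2-2a_2\ge-1$. Otherwise it follows from Cauchy–Schwarz and
$$
\mathbb E\frac{|z^{(2)}|^4}{|z^{(1)}|^4}=\frac{k(k+2)}{(k-2)(k-4)}\le4 .
$$

If $T$ steps divide the expected excess loss by $4$, they at least halve it in each block. The first block then forces $\sum_t\sigma_t^2\le16T$, so $\sum_t\sigma_t\le4T$. The second block gives $\frac12\ge1-16T/(\kappa k)$. Hence $T\ge\kappa k/32=n\kappa/64$. ∎
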